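# An optimal-order gradient method with stepsize in a slightly widened Barzilai–Borwein interval for strictly convex quadratic minimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Liu, Liu and Dong truncate an approximate optimal stepsize to the interval $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$ between the two Barzilai–Borwein (BB) stepsizes, and observe that every choice in this interval converges $R$-linearly on strictly convex quadratics. We determine how fast such a method can be if the interval is kept from collapsing. For each $\delta\in(0,1/10]$ we construct a rule with

$$\alpha_k^{BB_2}\le\alpha_k\le\max\{\alpha_k^{BB_1},(1+\delta)\alpha_k^{BB_2}\},\qquad k\ge1,$$

which is given no spectral information. In exact arithmetic, on every strictly convex quadratic with condition number $\kappa$, it reduces the gradient norm by a factor $\eta\le1/2$ within $\delta^{-C}\sqrt\kappa\,\ln(1/\eta)$ iterations. Here $C$ is a large absolute constant. For fixed $\delta$ this matches the classical dimension-free lower bound. The widening may also tend to zero during the run, at the cost of a polylogarithmic factor. The case $\delta=0$ remains open.

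**KEYWORDS** Barzilai–Borwein method; approximate optimal stepsize; truncation; iteration complexity; strictly convex quadratic minimization

## 1. Introduction

This paper concerns gradient methods for minimizing a strictly convex quadratic whose Hessian has condition number $\kappa$. To gain one digit of accuracy in the worst case, the steepest descent (SD) method needs on the order of $\kappa$ iterations, while Krylov methods such as the conjugate gradient (CG) method need on the order of $\sqrt\kappa$. The two stepsizes of Barzilai and Borwein [1] often behave much better than the SD stepsize. Raydan [2] proved their global convergence, and Dai and Liao [3] proved $R$-linear convergence.

Many later rules select a stepsize between the two BB stepsizes [4,5]. In the method GM_AOS of Liu, Liu and Dong [6], the minimizer of a quadratic model along the negative gradient is truncated to this interval. They report iteration counts which are comparable with those of CG on many test problems. Their convergence analysis uses only the truncation, and they remark that it covers every stepsize in the interval. Liu [7] recently stated $R$-linear convergence for an untruncated variant.

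The published rates are of the same order as that of SD. Li and Sun [8] obtained the factor $1-1/\kappa$ for the BB method. Yang and Yuan [9] showed that the exact worst-case factor of each BB stepsize is $(\kappa-1)/(\kappa+1)$. Thus a result covering *every* stepsize in the interval cannot improve on SD. This leaves the question of what the *best* choice can achieve.

Without the truncation the answer is known. Young [10] obtained the order $\sqrt\kappa$ by using reciprocals of Chebyshev roots as stepsizes. This approach was developed by Gonzaga [11] and Gonzaga and Schneider [12], and Zhigljavsky et al. [13] gave an asymptotically optimal method which estimates the extreme eigenvalues. These stepsizes are not restricted by the BB stepsizes. The restriction is a real obstacle, because the interval depends on all earlier steps and may shrink almost to a point.

We show that the optimal order is attainable as soon as the interval is given a minimal relative width $\delta$. For any fixed $\delta\in(0,1/10]$, our method reaches $\|g_k\|\le\eta\|g_0\|$ in $O(\sqrt\kappa\ln(1/\eta))$ iterations, for all $\eta\le1/2$, all dimensions and all starting points. After the first step it uses only the two BB stepsizes and a few stored scalars. It obeys the truncation of [6] whenever $\alpha_k^{BB_1}\ge(1+\delta)\alpha_k^{BB_2}$. We know of no earlier rule confined in this way for which the order $\sqrt\kappa$ has been proved. The analysis assumes exact arithmetic, and its constant is a large power of $1/\delta$.

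The method is constructed in Section 2 and analysed in Section 3. Section 4 recalls the matching lower bound, and Section 5 discusses the limitations.

## 2. Gradient method with truncated stepsize

We consider

$$\min_{x\in R^n}f(x)=\tfrac12x^TAx-b^Tx,\tag{2.1}$$

where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$, and $\kappa=\lambda_n/\lambda_1$. The iteration is $x_{k+1}=x_k-\alpha_kg_k$ with $g_k=Ax_k-b$. It stops if $g_k=0$, in which case all later gradients are taken to be zero.

Let $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. We work with the reciprocals $\theta_k=1/\alpha_k$ and

$$\ell_k=\frac1{\alpha_k^{BB_1}}=\frac{s_{k-1}^Ty_{k-1}}{\|s_{k-1}\|^2},\qquad u_k=\frac1{\alpha_k^{BB_2}}=\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}},\qquad U_k=\max_{1\le j\le k}u_j .$$

They satisfy $\lambda_1\le\ell_k\le u_k\le U_k\le\lambda_n$. The stepsize of GM_AOS is

$$\min\{\alpha_k^{BB_1},\max\{\widehat\alpha_k,\alpha_k^{BB_2}\}\},\qquad\widehat\alpha_k=\frac{\|g_k\|^2}{g_k^TB_kg_k},\tag{2.2}$$

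where $B_k$ is the Hessian of the model. We change (2.2) in three ways.

First, we replace $\alpha_k^{BB_2}$ by the *short stepsize*

$$\frac1{\sigma_k}=\max\Big\{\alpha_k^{BB_2},\,(1+\delta)\min_{1\le j\le k}\alpha_j^{BB_2}\Big\},\quad\text{that is,}\quad\sigma_k=\min\Big\{u_k,\frac{U_k}{1+\delta}\Big\}.\tag{2.3}$$

Frassoldati et al. [14] use a minimum of earlier short BB stepsizes to suppress the gradient components of the large eigenvalues. The factor $1+\delta$ in (2.3) has the opposite purpose. It prevents these components from being removed, so that short steps remain available.

Second, we use the scalar model $B_k=hi^2I$, where $h>0$ is a scale and $i$ is a decreasing integer counter. The numbers $hi^2$ play the role of the Chebyshev roots in [10].

Third, if $\widehat\alpha_k=1/(hi^2)$ exceeds $\alpha_k^{BB_1}$, we postpone it and take a short step. Thus

$$\alpha_k=\begin{cases}\max\{\widehat\alpha_k,1/\sigma_k\},&\text{if }\widehat\alpha_k\le\alpha_k^{BB_1},\\ 1/\sigma_k,&\text{otherwise.}\end{cases}\tag{2.4}$$

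We call iteration $k$ *advancing* in the first case and *waiting* in the second.

For $\delta\in(0,1/10]$ define

$$c=\frac16\Big(\frac{2\delta}5\Big)^{31},\quad D=\Big(\frac4c\Big)^{30},\quad\beta=\frac1{200D},\quad m=\Big\lceil\frac2c\ln(20D)\Big\rceil,\quad G=\ln\frac{32}{c^2},\quad K=\lceil5m^2G\rceil.\tag{2.5}$$

Of these constants, the algorithm uses only $K$.

**Algorithm GM($\delta$).**

*Step 0.* Compute $x_1$ with $\alpha_0=(1+\delta)\|g_0\|^2/g_0^TAg_0$. Set $k=1$ and $h=U_1$.

*Step 1.* Start a *sweep*: set $r=k$, $J=\lceil\sqrt{2U_r/h}\,\rceil$ and $i=2J$.

*Step 2.* Compute $x_{k+1}$ with the stepsize (2.4). If the iteration is advancing, decrease $i$ by one. Increase $k$ by one.

*Step 3.* If $U_k>2U_r$, go to Step 1. Otherwise, if $i=0$ or $k-r=KJ$, replace $h$ by $h/4$ and go to Step 1. Otherwise go to Step 2.

By (2.3) and (2.4), we have $\theta_0=\ell_1/(1+\delta)$ and, for $k\ge1$,

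$$\min\Big\{\ell_k,\frac{u_k}{1+\delta}\Big\}\le\theta_k\le\sigma_k,\qquad\frac{u_k}{1+\delta}\le\sigma_k\le u_k.\tag{2.6}$$

In terms of stepsizes,

$$\alpha_k^{BB_2}\le\alpha_k\le\max\{\alpha_k^{BB_1},(1+\delta)\alpha_k^{BB_2}\}.\tag{2.7}$$

Moreover, every iteration $k$ of the sweep starting at $r$ satisfies

$$U_r\le U_k\le2U_r\le hJ^2.\tag{2.8}$$

**Remark:** The stepsize leaves $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$ only if $\alpha_k^{BB_1}<(1+\delta)\min_{j\le k}\alpha_j^{BB_2}$. In that case both BB stepsizes nearly equal the shortest one seen so far.

## 3. Convergence analysis

Let $d_p^k$, $p=1,\dots,n$, be the coordinates of $g_k$ in an orthonormal eigenbasis of $A$. Then $d_p^{k+1}=(1-\lambda_p/\theta_k)d_p^k$. Put

$$w_p^k=\lambda_p(d_p^k)^2,\qquad W_k=\sum_pw_p^k=g_k^TAg_k .$$

Both $\ell_{k+1}$ and $u_{k+1}$ are weighted means of the eigenvalues:

$$\ell_{k+1}=\frac{\sum_p\lambda_p(d_p^k)^2}{\sum_p(d_p^k)^2}=\frac{W_k}{\|g_k\|^2},\qquad u_{k+1}=\frac{\sum_p\lambda_pw_p^k}{\sum_pw_p^k}.\tag{3.1}$$

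The first lemma quantifies an idea of Raydan [2]: a component can grow only shortly after the components below it have carried a fixed share of the weight. Dimension-free versions of this idea also appear in [15]. We state the lemma abstractly because it will be used three times.

**Lemma 3.1:** *Let $0\le\gamma\le1/4$, $a>0$, $E\ge0$ and $\varepsilon_0,\dots,\varepsilon_{N-1}\in[a,1]$. Let finitely many points $z_p\ge\gamma$ carry weights $\omega_p^j\ge0$ with $\omega_p^{j+1}=(1-z_p/\varepsilon_j)^2\omega_p^j$. Write $V_j=\sum_p\omega_p^j$ and $V_j(z)=\sum_{z_p\le z}\omega_p^j$. Suppose that*

$$V_{j-1}\le10\,V_{j-1}(5\varepsilon_j/4)+E,\qquad1\le j<N.\tag{3.2}$$

*Then, for $0\le j\le N$ and $z\ge a$,*

$$V_j(z)\le M_j(z/a)^{30},\qquad\text{where }M_j=(1-\gamma)^jV_0+E.\tag{3.3}$$

***Proof*:** Let $\rho=1-\gamma\ge3/4$, and note that $\rho M_j\le M_{j+1}$. The claim is clear for $j=0$. Assume that it holds up to some $j<N$, fix $z\ge a$, and put $\chi_t=z/\varepsilon_t$.

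If $\chi_j\le7/4$, then $(1-z_p/\varepsilon_j)^2\le\max\{1-\gamma,9/16\}=\rho$ whenever $z_p\le z$. Hence $V_{j+1}(z)\le\rho V_j(z)$, and (3.3) follows for $j+1$.

Now let $\chi_j>7/4$. Let $q$ be the largest index in $\{1,\dots,j\}$ with $\chi_{q-1}\le\chi_q^2$, and let $q=0$ if there is none. Then $\chi_{t-1}>\chi_t^2$ for $q<t\le j$. Consequently $\chi_t>7/4$ for $q\le t\le j$, and $\prod_{t=q}^j\chi_t\le\chi_q^2$.

For every $t$ we have $V_{t+1}(z)\le\max\{1,\chi_t\}^2V_t(z)$. For $q\le t\le j$ this factor is at most $\rho\chi_t^3$, so

$$V_{j+1}(z)\le\rho^{j+1-q}\chi_q^6\,V_q(z).$$

If $q=0$, this gives (3.3), because $1\le\chi_0\le z/a$.

If $q\ge1$, then $V_q(z)\le\chi_q^4V_{q-1}\le\rho\chi_q^5V_{q-1}$. By (3.2) and the induction hypothesis, $V_{q-1}\le11M_{q-1}\big(5\varepsilon_q/(4a)\big)^{30}$. Therefore

$$V_{j+1}(z)\le11\,(5/4)^{30}\chi_q^{-19}\,M_{j+1}(z/a)^{30}.$$

Since $11(5/4)^{30}<9000<(7/4)^{19}$, the induction is complete. □

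The first application bounds the growth of the gradient.

**Lemma 3.2:** *For $0\le t\le k$ and $\lambda\ge\lambda_1$,*

$$\sum_{\lambda_p\le\lambda}(d_p^k)^2\le(2\lambda/\lambda_1)^{30}\|g_t\|^2.\tag{3.4}$$

*Moreover,*

$$\sum_p(\lambda_1/\lambda_p)^{31}(d_p^k)^2\le2^{35}\|g_0\|^2.\tag{3.5}$$

***Proof*:** By (2.6), $\ell_j\le1.1\,\theta_j$ for $j\ge1$. By (3.1) and Markov's inequality, the eigenvalues above $5\theta_j/4$ carry at most the fraction $0.88$ of $\|g_{j-1}\|^2$. Hence Lemma 3.1 applies with

$$z_p=\lambda_p/\lambda_n,\quad\omega_p^j=(d_p^{t+j})^2,\quad\varepsilon_j=\theta_{t+j}/\lambda_n,\quad a=\lambda_1/(2\lambda_n),\quad\gamma=E=0 .$$

This gives (3.4).

Now write $\lambda_p^{-31}=31\int_{\lambda_p}^\infty\lambda^{-32}d\lambda$, sum over $p$, and use (3.4) with $t=0$. The left side of (3.5) is then at most $31\cdot2^{30}\|g_0\|^2$. □

The second application is the key step. It shows that the short BB stepsize never becomes much longer than its smallest earlier value. After a reflection of the spectrum, the *lower* bound $\alpha_j\ge\alpha_j^{BB_2}$ becomes the hypothesis (3.2).

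**Lemma 3.3:** *For every iteration $k\ge1$, we have $u_k\ge\sigma_k\ge cU_k$.*

***Proof*:** It suffices to show that $u_k\ge cU_k$. Fix $k$, rescale the eigenvalues and reciprocal stepsizes so that $U_k=1$, and choose $t\le k-1$ with $u_{t+1}=1$. Put $a=2\delta/5$. For all $j<k$,

$$\theta_j\le1/(1+\delta)\le1-2a.\tag{3.6}$$

For $t\le j\le k-1$ define

$$z_p=1-a-\lambda_p,\qquad\varepsilon_j=1-a-\theta_j\in[a,1],\qquad\omega_p^j=w_p^j\prod_{l=t}^{j-1}(\theta_l/\varepsilon_l)^2 .$$

Then $\omega_p^{j+1}=(1-z_p/\varepsilon_j)^2\omega_p^j$. The formula for $u_{j+1}$ in (3.1) remains true with $\omega_p^j$ in place of $w_p^j$. Let

$$R_j=\sum_{z_p\le0}\lambda_p\omega_p^j,\qquad V_j=\sum_{z_p>0}\omega_p^j,\qquad V_j(z)=\sum_{0<z_p\le z}\omega_p^j .$$

The sequence $R_j$ is nondecreasing, because $(1-z_p/\varepsilon_j)^2\ge1$ when $z_p\le0$. Write $R=R_{k-1}$.

From $u_{t+1}=1$ we obtain $\sum_p\omega_p^t\le R_t+(1-a)\sum_p\omega_p^t$. Hence $R>0$ and $V_t\le R/a$.

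For $t<j\le k-1$, the inequality $\theta_j\le u_j$ says that $\sum_p(\lambda_p-\theta_j)\omega_p^{j-1}\ge0$. Since $\theta_j-\lambda_p=z_p-\varepsilon_j$, it follows that

$$\sum_{z_p>0}z_p\omega_p^{j-1}\le\varepsilon_jV_{j-1}+R .$$

The left side is at least $(5\varepsilon_j/4)\big(V_{j-1}-V_{j-1}(5\varepsilon_j/4)\big)$. Therefore

$$V_{j-1}\le5\,V_{j-1}(5\varepsilon_j/4)+4R/a .$$

Apply Lemma 3.1 to the points $z_p>0$, starting at time $t$, with $\gamma=0$ and $E=4R/a$. All these points are less than $1$, so $V_{k-1}\le5a^{-31}R$. Thus

$$\sum_p\omega_p^{k-1}\le V_{k-1}+\frac R{1-a}\le6a^{-31}R,$$

and (3.1) gives $u_k\ge a^{31}/6=c$. □

For the next lemmas, consider a sweep starting at iteration $r$, and put

$$L_t=\sum_{\lambda_p\le cU_r}w_p^t .$$

By Lemma 3.3, a short step in the sweep does not increase any term of this sum. If iteration $t+1$ belongs to the sweep, then $u_{t+1}\le2U_r$, and Markov's inequality gives

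$$W_t\le2\sum_{\lambda_p\le4U_r}w_p^t.\tag{3.7}$$

**Lemma 3.4:** *Suppose that iterations $t,\dots,t+m+1$ belong to the sweep, that $\theta_j=\sigma_j$ for $t\le j<t+m$, and that $L_t\le2\beta W_t$. Then $W_{t+m}\le e^{-1}W_t$.*

***Proof*:** We have $L_j\le L_t$ for $t\le j\le t+m$. For $t<j<t+m$, (2.6) gives $u_j\le1.1\,\theta_j$. By Markov's inequality,

$$W_{j-1}\le10\sum_{cU_r<\lambda_p\le5\theta_j/4}w_p^{j-1}+10L_t .$$

Apply Lemma 3.1 to the eigenvalues above $cU_r$, with

$$z_p=\frac{\lambda_p}{2U_r},\quad\omega_p^j=w_p^{t+j},\quad\varepsilon_j=\frac{\theta_{t+j}}{2U_r},\quad\gamma=a=\frac c2,\quad E=10L_t .$$

Lemma 3.3 and (2.8) show that $\varepsilon_j\in[a,1]$. By (2.5), $(1-c/2)^m\le1/(20D)$. Taking $z=2$ in (3.3) and using (3.7) at time $t+m$, we obtain

$$W_{t+m}\le2L_t+2D\Big(\frac{W_t}{20D}+10L_t\Big)\le(4\beta+0.1+0.2)W_t\le e^{-1}W_t .$$

□

The advancing iterations control $L_t$ through the following estimate.

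**Lemma 3.5:** *Let $16\le i<J$ be integers, let $\sqrt\beta\,i\le\tau\le J$, and put*

$$Q_i(\tau)=\Big(1-\frac{\tau^2}{J^2}\Big)^J\prod_{j=i+1}^J\Big|1-\frac{\tau^2}{j^2}\Big| .$$

*Then $\tau^{64}Q_i(\tau)^2\le(i+1)^{64}e^{-\beta i}$.*

***Proof*:** For $j>J$, Bernoulli's inequality gives $1-\tau^2/j^2\ge(1-\tau^2/J^2)^{J^2/j^2}$. Since $\sum_{j>J}J^2/j^2\le J$,

$$Q_i(\tau)\le\prod_{j=i+1}^\infty|1-\tau^2/j^2| .$$

If $\tau\le i+1$, this product is at most $\exp(-\tau^2/(i+1))\le e^{-\beta i/2}$, and the claim follows.

If $\tau>i+1$, we use Euler's formula $\prod_{j\ge1}(1-\tau^2/j^2)=\sin(\pi\tau)/(\pi\tau)$. It gives

$$Q_i(\tau)\le\prod_{j=1}^i\Big(\frac{\tau^2}{j^2}-1\Big)^{-1}\le\Big(\frac{i+1}\tau\Big)^{2i}\prod_{j=1}^i\Big(\frac{(i+1)^2}{j^2}-1\Big)^{-1}=\Big(\frac{i+1}\tau\Big)^{2i}\binom{2i+1}{i}^{-1}.$$

The binomial coefficient is at least $2^i$, and $4i\ge64$. Hence $\tau^{64}Q_i(\tau)^2\le(i+1)^{64}4^{-i}$. □

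For $\eta\in(0,1/2]$, let $i_\eta\ge16$ be the least integer such that

$$2^{35}(i+1)^{64}e^{-\beta i}\le\beta\eta^2\qquad\text{for all integers }i\ge i_\eta.\tag{3.8}$$

Since $(i+1)^{64}e^{-\beta i/2}=O(\beta^{-64})$ uniformly in $i$, we have $i_\eta=O\big(\beta^{-1}\ln(1/(\beta\eta))\big)$. By (2.5), there is therefore an absolute constant $C_1$ with

$$K\le\delta^{-C_1},\qquad i_\eta+1\le\delta^{-C_1}\ln(1/\eta).\tag{3.9}$$

We now show that a sufficiently small $h$ is not reduced again before the tolerance is met.

**Lemma 3.6:** *Suppose that iterations $r,\dots,r+S-1$ belong to a sweep which starts at $r$ and has $h\le\lambda_1/(i_\eta+1)^2$. Suppose also that $\|g_t\|>\eta\|g_0\|$ for $r\le t<r+S$. Then the counter after these iterations is at least $i_\eta$, and $S<KJ$.*

***Proof*:** We have $J\ge\sqrt{2\lambda_1/h}>i_\eta$. An advancing iteration has $hi^2\ge\ell_k\ge\lambda_1$, so its counter is at least $i_\eta+1$. This proves the first assertion. For the second we may assume that $S\ge3$. We shall use

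$$W_t\ge\lambda_1\eta^2\|g_0\|^2,\qquad r\le t<r+S.\tag{3.10}$$

*Waiting iterations.* Suppose that $t$ and $t+1$ are among the given iterations and are both waiting, with counter $i$. Then $hi^2<\ell_{t+1}\le hJ^2$, so $i_\eta\le i<J$. We claim that

$$L_t\le2\beta W_t.\tag{3.11}$$

The iterations from $r$ to $t-1$ consist of some waiting iterations and one advancing iteration for each counter value $j=2J,\dots,i+1$. Let $\lambda_p\le cU_r$ and $\tau_p=\sqrt{\lambda_p/h}\le J$. By Lemma 3.3 and (2.8), $\lambda_p\le\sigma_k\le hJ^2$ throughout the sweep. Hence the factor $|1-\lambda_p/\theta_k|$ is at most

- $1$ for a waiting iteration;
- $1-\tau_p^2/J^2$ for an advancing iteration with $j>J$;
- $|1-\tau_p^2/j^2|$ for an advancing iteration with $j\le J$, whether $\theta_k=hj^2$ or $\theta_k=\sigma_k<hj^2$.

Thus $|d_p^t|\le Q_i(\tau_p)|d_p^r|$. Since $h\le\lambda_1$, we also have $\lambda_p\le\lambda_1\tau_p^{64}(\lambda_1/\lambda_p)^{31}$. Split the sum $L_t$ at $\lambda_p=\beta hi^2$, and apply Lemma 3.5 and (3.5) to the upper part. This gives

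$$L_t\le\beta hi^2\|g_t\|^2+2^{35}(i+1)^{64}e^{-\beta i}\lambda_1\|g_0\|^2 .$$

The first term is at most $\beta W_t$, because $hi^2<\ell_{t+1}$. The second is at most $\beta W_t$ by (3.8) and (3.10). This proves (3.11).

*Growth in one iteration.* Let $r\le t\le r+S-3$. By (3.7) at time $t+1$ and $\theta_t\le2U_r$, we have $W_{t+1}\le2(4U_r/\theta_t)^2W_t$. Either $\theta_t=\sigma_t\ge cU_r$, or $\theta_t=hj^2$ in an advancing iteration with $j\le J$. Using (2.8) in the second case, we obtain respectively

$$\ln\frac{W_{t+1}}{W_t}\le G\qquad\text{or}\qquad\ln\frac{W_{t+1}}{W_t}\le G+4\ln\frac Jj.\tag{3.12}$$

Each $j$ occurs at most once, and $\sum_{j=1}^J\ln(J/j)\le J$.

*Total decrease.* We have $4U_r\le2hJ^2\le\lambda_1J^2$. Using (3.7), (3.5), (3.8) with $i=J$, and (3.10), we find

$$W_r\le2^{36}J^{64}\lambda_1\|g_0\|^2\le2\beta e^{\beta J}\lambda_1\eta^2\|g_0\|^2\le e^JW_{r+S-2}.\tag{3.13}$$

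*Counting.* At most $2J$ of the iterations $r,\dots,r+S-3$ are advancing. The waiting ones therefore form at most $2J+1$ runs. Cut each run into blocks of length $m$ and a remainder shorter than $m$, and let $B$ be the total number of blocks. At most $2J+(2J+1)(m-1)\le3Jm$ iterations lie outside the blocks.

By (3.11) and Lemma 3.4, each block decreases $\ln W_t$ by at least $1$. Combining this with (3.12) and (3.13) gives

$$-J\le-B+3JmG+4J .$$

Hence $B\le(3mG+5)J$. Since $mG\ge10$,

$$S\le2+3Jm+mB\le(3m^2G+10m)J\le4m^2GJ<KJ .$$

□

**Theorem 3.1:** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1/10]$, apply GM($\delta$) to any problem (2.1) from any starting point, and put $T=\delta^{-C}\sqrt\kappa$. Then the stepsizes satisfy (2.7) for $k\ge1$, and for every $\eta\in(0,1/2]$ there is an index*

$$k\le T\ln(1/\eta)\qquad\text{with}\qquad\|g_k\|\le\eta\|g_0\|.\tag{3.14}$$

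*Moreover, the whole sequence converges $R$-linearly:*

$$\|g_k\|\le2(2\kappa)^{15}e^{-k/T}\|g_0\|,\qquad k\ge0.\tag{3.15}$$

***Proof*:** Suppose that $\|g_k\|>\eta\|g_0\|$ for all $k\le N$, and consider the sweeps which contain the iterations $1,\dots,N$. Initially $h=U_1\ge\lambda_1$. By Lemma 3.6, $h$ is reduced between two of these sweeps only if $h>\lambda_1/(i_\eta+1)^2$. Hence in each of them the number $\zeta=U_r/h$ satisfies

$$\zeta\le4\kappa(i_\eta+1)^2.\tag{3.16}$$

In the first sweep $\zeta=1$, and by Step 3 it at least doubles from one sweep to the next. A sweep has at most $KJ\le2.5K\sqrt\zeta$ iterations. Summing a geometric series gives

$$N\le\frac{5K(i_\eta+1)\sqrt\kappa}{1-2^{-1/2}}\le18K(i_\eta+1)\sqrt\kappa.\tag{3.17}$$

Together with (3.9), this proves (3.14) with $C=2C_1+2$.

By (3.4), $\|g_k\|\le(2\kappa)^{15}\min_{t\le k}\|g_t\|$. If $k<T\ln2$, this implies (3.15) directly. Otherwise, apply (3.14) with $\eta=e^{-k/T}$. □

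The widening need not be kept fixed.

**Theorem 3.2:** *Modify the algorithm by using $\delta=1/10$ in Step 0 and $\delta=1/(9+s)$, with the corresponding $K$, in the $s$-th sweep. Then $\alpha_k\ge\alpha_k^{BB_2}$ for $k\ge1$, and $\limsup_{k\to\infty}\alpha_k/\alpha_k^{BB_1}\le1$ unless the method terminates. For $\eta\in(0,1/2]$ and $X=\sqrt\kappa\ln(1/\eta)$, the method reaches $\|g_k\|\le\eta\|g_0\|$ within $C_2X\ln^{C_2}(3+X)$ iterations, where $C_2$ is an absolute constant.*

***Proof*:** Every sweep is finite, so $\delta\to0$ on an infinite run. The claims about the stepsizes then follow from (2.7).

Lemma 3.2 uses only $\delta\le1/10$. Since $\delta$ never increases, (3.6) holds with its current value, and so does Lemma 3.3. Lemmas 3.4–3.6 concern a single sweep and hold with the constants of that sweep.

Suppose that $\|g_k\|>\eta\|g_0\|$ for $k\le N$, and that iteration $N$ belongs to sweep $s$. In the first $s$ sweeps, (3.9) gives $K\le(9+s)^{C_1}$ and $i_\eta+1\le(9+s)^{C_1}\ln(1/\eta)$. With these bounds, the arguments for (3.16) and (3.17) yield

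$$2^{s-1}\le4(9+s)^{2C_1}X^2,\qquad N\le18(9+s)^{2C_1}X .$$

The first inequality gives $s=O(\ln(3+X))$, and the second completes the proof. □

## 4. Optimality of the order

For completeness we recall the classical lower bound for Krylov methods, in the form needed here; see [16,17].

**Proposition 4.1:** *For $\kappa\ge4$ and $\eta\in(0,1/2]$, there are a problem (2.1) with condition number $\kappa$ and a starting point such that every sequence of stepsizes needs at least $\frac14\sqrt\kappa\ln(1/\eta)$ iterations to reach $\|g_k\|\le\eta\|g_0\|$.*

***Proof*:** Let $N$ be the largest integer less than $\frac14\sqrt\kappa\ln(1/\eta)$. The case $N=0$ is trivial. Otherwise, let $\lambda_1,\dots,\lambda_{N+1}$ be the extremal points of the Chebyshev polynomial of degree $N$ on $[1,\kappa]$, and let $l_p$ be the Lagrange basis polynomials for these points. The numbers $l_p(0)$ alternate in sign. Interpolating the Chebyshev polynomial therefore gives

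$$\Lambda:=\sum_p|l_p(0)|=\cosh\Big(N\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)\le e^{4N/\sqrt\kappa}<\frac1\eta .$$

Take $A=\mathrm{diag}(\lambda_1,\dots,\lambda_{N+1})$ and $(d_p^0)^2=|l_p(0)|/\Lambda$, so that $\|g_0\|=1$. For $k\le N$ we have $g_k=P(A)g_0$, where $\deg P\le N$ and $P(0)=1$. By the Cauchy–Schwarz inequality,

$$1=\sum_pl_p(0)P(\lambda_p)\le\Lambda\|g_k\| .$$

Hence $\|g_k\|>\eta$ for all $k\le N$. □

**Remark:** Fix $\delta\in(0,1/10]$. By Theorem 3.1 and Proposition 4.1, the best worst-case iteration count over all dimensions, among rules satisfying (2.7), is $\Theta(\sqrt\kappa\ln(1/\eta))$ for $\kappa\ge4$ and $\eta\le1/2$. So the restriction (2.7) costs at most a factor depending on $\delta$, compared with unrestricted stepsizes.

## 5. Conclusion and discussion

Each endpoint of the BB interval has the worst-case rate of steepest descent. We have shown that a rule inside the interval attains the optimal order, provided that the interval has relative width at least $\delta>0$. The short stepsize (2.3) preserves the components of the large eigenvalues, which keeps short steps admissible. Taking the model stepsizes in increasing order then makes the long ones admissible after a bounded average wait.

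Two limitations should be stated. First, the constants in (2.5) are very large and have not been optimized. We have made no numerical experiments and do not claim that GM($\delta$) is faster than GM_AOS in practice.

Second, the proof does not cover the unwidened interval of [6], because Lemma 3.3 has no analogue for $\delta=0$. For example, take $A=\mathrm{diag}(1,\kappa)$, $g_0=(1,t)^T$ and an exact first step. Then $g_1$ is parallel to $(t,-1)^T$, and $u_2/U_2\to1/\kappa$ as $t\to\infty$. We do not know whether a different rule attains the order $\sqrt\kappa$ in all dimensions with $\delta=0$.
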